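# The Exact Cost of Right Censoring in Deconvolving Kernel Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonparametric regression when the covariate is measured with an error of known law, and the measurement is then right censored by an independent non-negative variable $C$ of unknown law. The regression function has a bounded $k$th derivative on an interval, and the tails of the covariate are unrestricted. Our main results concern super smooth errors of order $\beta>1$ with a regular characteristic exponent, such as normal errors.

For these errors, censoring never changes the minimax rate $(\log n)^{-2k/\beta}$, but it can multiply the risk by an explicit factor $s_0^{-2k}>1$. The full factor is paid if and only if $-y^{-\beta/(\beta-1)}\log P(C\ge y)\to\infty$, which includes every study with finite follow-up. Nothing is paid if and only if the same quantity tends to $0$. In both cases we find the exact asymptotic minimax risk, for pointwise and uniform loss. For normal errors, $s_0=0.8335\ldots$ solves $s\operatorname{artanh}s=1$. The estimator and the lower bound come from a single Wiener–Hopf factorization.

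## CHAPTER 1. INTRODUCTION

A deconvolving kernel removes measurement error by combining observations from the whole real line. Right censoring hides part of that line. Inverse probability weights can compensate for mild censoring, but they cannot restore values beyond the end of a study. It is therefore unclear whether the accuracy available with complete data survives.

The main super smooth result of Ozkan [1, Theorem 2.1] states the rate $(\log n)^{-2k/\beta}$ for an adjusted mean square error, with the censoring law known. Our goal is to replace this rate by the exact minimax value of the ordinary mean square error, with the censoring law unknown and with no lower bound on its tail. For the regular errors defined below, the rate survives but the constant may not.

Chapter 1 reviews earlier work and constructs the estimator. Chapter 2 treats moderate censoring, as a benchmark, and then arbitrary censoring; Theorems 2.2 and 2.3 are the main results. Chapter 3 evaluates the constants in examples, and Chapter 4 lists what remains open.

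### 1.1 Literature Review

Fan [2] found the optimal rates in density deconvolution, and Fan and Truong [3] found them in regression with errors in variables. Delaigle, Fan and Carroll [4] introduced local polynomial deconvolution, and our estimator is a variant of theirs. Exact constants under super smooth errors were obtained by Efromovich [5] for periodic Sobolev classes and by Butucea and Tsybakov [6] for very smooth densities. These works use complete data.

Chakrabarty [7] combined deconvolving kernels with Kaplan–Meier weights in density estimation. Ozkan [1] considered regression with inverse probability weights. The proofs in [1] replace the weight of an uncensored observation by $1$, so we do not rely on them. Theorem 2.1 below recovers the rate stated there under an explicit integrability condition.

Comte, Mabon and Samson [8] and Xiong, Chen and Fan [9] add the noise after censoring, which is a different model. Tai and Aragam [10] estimate finite normal mixtures from censored samples. Batenkov, Demanet and Mhaskar [11] study the related deterministic problem of extrapolating entire functions. To our knowledge, the exact effect of censoring on the deconvolution risk has not been determined.

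Our tools are classical. We use the Bohr–Favard inequality and its extremal Euler splines [12], martingale representations of Kaplan–Meier integrals [13, 14], and outer functions [15]. One-sided filtering by spectral factorization goes back to Wiener [16]. The new step is to factor a truncated inverse of the error transform and to show that the derivative of its phase separates recoverable from unrecoverable frequencies. We claim no novelty for the uncensored benchmark.

### 1.2 Model Construction

Let $(X,Z)$, $E$ and $C\in[0,\infty]$ be independent, and let $X$ have a density $f_X$. Put

$$m(x)=\mathbb E(Z\mid X=x),\quad Y=X+E,\quad W=\min(Y,C),\quad \delta=1\{Y\le C\}.\tag{1.1}$$

We observe $n$ independent copies of $(W,\delta,Z)$. The law of $E$ is known, and the law $G$ of $C$ is not. The variable $Y$ may be negative, as it must be allowed to be with normal errors. Write $\bar G(y)=P(C\ge y)$ and $S(y)=P(Y>y)$. Fourier transforms are $\varphi_g(t)=\int e^{itv}g(v)\,dv$, and $\varphi_E$ is the characteristic function of $E$.

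With $Q(y)=\#\{l:W_l\ge y\}$, the Kaplan–Meier estimator and its weights are

$$\hat S(y)=\prod_{W_l\le y}\Big(1-\frac{\delta_l}{Q(W_l)}\Big),\qquad p_l=\frac{\delta_l\hat S(W_l-)}{Q(W_l)}.$$

Let $\mathcal V$ be the space of real Schwartz functions whose transforms belong to $C_c^\infty(-1,1)$. It is closed under translation, differentiation and multiplication by real polynomials. We use kernels $K_0,\dots,K_{k-1}\in\mathcal V$, supplied by Lemma 2.2, with

$$\int K_i(v)v^j\,dv=1\{i=j\},\qquad 0\le i,j<k.\tag{1.2}$$

For $K\in\mathcal V$, put $K_{h,x}(u)=h^{-1}K((u-x)/h)$. A deconvolving kernel $\psi[K]$ is a Borel function for which $\mathbb E\,\psi[K](u+E)$ approximates $K_{h,x}(u)$. Two choices are given in Chapter 2. Define

$$\hat\Sigma_{ij}=\sum_l p_l\,\psi[v^jK_i](W_l),\qquad \hat\Theta_i=\sum_l p_lZ_l\,\psi[K_i](W_l).$$

The proposed estimator is

$$\hat m(x)=\text{the first coordinate of }\hat\Sigma^{-1}\hat\Theta.\tag{1.3}$$

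It is truncated to $[-M,M]$, with $M$ as in Assumption A, and set to $0$ if $\hat\Sigma$ is singular. To estimate $m$ on an interval, we evaluate (1.3) on a regular grid of mesh of order $h^{k+1}$ and extend it as a step function.

## CHAPTER 2. THE RATE OF CONVERGENCE AND ITS CONSTANT

We begin with two classes of errors.

- **Definition 2.1.** $E$ is *super smooth* of order $\beta>0$ if $\varphi_E$ has no real zeros and $\log|\varphi_E(t)|\sim-|t|^\beta/\gamma$ as $|t|\to\infty$, for some $\gamma>0$. Such an error has a bounded density $f_E$.

- **Definition 2.2.** $E$ is *regular super smooth* if $\varphi_E=e^{-\Psi}$ with $\Psi\in C^\infty(\mathbb R)$ and $\Psi(0)=0$, and if, for some $\beta>1$, $\gamma>0$ and $\kappa\in\mathbb R$,
$$\Psi^{(j)}(t)=O\big((1+|t|)^{\beta-j}\big)\quad(j\ge1),\qquad \lim_{t\to+\infty}\frac{\Psi'(t)}{t^{\beta-1}}=\frac\beta\gamma(1+i\kappa).$$

Fix a compact interval $I$, a compact interval $J$ in its interior, an integer $k\ge1$, a modulus of continuity, and constants $B,M>0$ and $0<c_0<1/|I|$.

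**Assumption A**

- **(A1)** On $I$, $f_X\ge c_0$ and $f_X$ has the given modulus of continuity.
- **(A2)** $m\in C^k(I)$, with $|m|\le M$ and $|m^{(k)}|\le B$ on $I$.
- **(A3)** $\mathbb EZ^2\le M^2$.

**Assumption B.** For large $|t|$, $\varphi_E$ is continuously differentiable and $|\varphi_E'(t)|\le\exp\{-(1+o(1))|t|^\beta/\gamma\}$.

**Assumption C.** $\mathbb E[(1+Z^2)/\bar G(Y)]\le M_1$ for a fixed constant $M_1$.

Regular errors satisfy Definition 2.1 and Assumption B. Assumption C is used only in Theorem 2.1(i). Unlike [1, 3], we require no derivatives of $f_X$.

Let $\mathcal F$ be the class of laws of $(X,Z)$ satisfying Assumption A. We write $R_n(G)$ for either of the minimax risks

$$\inf_{\tilde m}\sup_{\mathcal F}\mathbb E|\tilde m(x)-m(x)|^2\quad(x\in J\text{ fixed}),\qquad \inf_{\tilde m}\sup_{\mathcal F}\mathbb E\sup_J|\tilde m-m|^2.$$

We prove lower bounds for the first, with $G$ known, and upper bounds for the second, with $G$ unknown. Every statement therefore holds for both, and the upper bounds also control the integrated risk. The benchmark is

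$$r_n=(F_kB)^2\omega_n^{-2k},\qquad \omega_n=\Big(\frac{\gamma\log n}{2}\Big)^{1/\beta},\qquad F_k=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}}.\tag{2.1}$$

Here $F_k$ is Favard's constant. Implied constants are uniform in $n$, in $x\in J$ and over $\mathcal F$. A sequence of Schwartz functions is *negligible* if each of its Schwartz seminorms is $O(\omega_n^{-N})$ for every $N$.

### 2.1 Case 1: Moderate Censoring

**Theorem 2.1 (Benchmark).** Let $E$ be super smooth of any order $\beta>0$.

(i) For each $\epsilon>0$ there is an estimator (1.3), not depending on $G$, such that
$$\mathbb E\sup_J|\hat m-m|^2\le(1+\epsilon+o(1))\,r_n$$
uniformly over the members of $\mathcal F$ satisfying Assumption C.

(ii) Under Assumption B, $\liminf R_n(G_n)/r_n\ge1$ for every sequence of censoring laws $G_n$.

In particular, under Assumption B the risk without censoring is asymptotic to $r_n$.

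The proof needs four lemmas, which will also serve in Case 2.

**Lemma 2.1.** Let $L=\mathbb E[g(Y,Z)^2/\bar G(Y)]<\infty$, with $0/0=0$. For $t>0$ and $0<\lambda<1$,
$$P\Big(\Big|\sum_lp_lg(W_l,Z_l)-\mathbb Eg(Y,Z)\Big|>t\Big)\le\lambda+\frac{28L}{n\lambda^2t^2}.$$

*Proof.* Let $F$ be the law of $(Y,Z)$, let $W^*=\max_lW_l$, and put $\bar g(y)=\mathbb E[g(Y,Z)\mid Y>y]$. The point process of uncensored pairs has the continuous compensator $Q(y)F(dy,dz)/S(y)$. Denote the compensated process by $\mathcal M$. The product rule applied to $\hat S\bar g$ on $(-\infty,W^*]$ gives

$$\sum_lp_lg(W_l,Z_l)-\mathbb Eg=\int_{y\le W^*}\frac{\hat S(y-)}{Q(y)}\big(g(y,z)-\bar g(y)\big)\,d\mathcal M-\hat S(W^*)\bar g(W^*).$$

The process $U(y)=\hat S(y\wedge W^*)/S(y\wedge W^*)$ is a non-negative martingale with mean one [13]. Hence $\mathcal E=\{\sup U\le1/\lambda\}$ has probability at least $1-\lambda$.

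Insert the predictable factor $1\{U(y-)\le1/\lambda\}$ into the integral. This changes nothing on $\mathcal E$. Since $Q(y)$ is binomial,
$$\mathbb E\big[1\{Q(y)>0\}/Q(y)\big]\le \frac{2}{nS(y)\bar G(y)}.$$
The modified integral thus has second moment at most
$$\frac{2}{n\lambda^2}\,\mathbb E\Big[\frac{(g-\bar g(Y))^2}{\bar G(Y)};\ \bar G(Y)>0\Big]\le\frac{18L}{n\lambda^2}.$$
For the last step, monotonicity of $\bar G$ gives $|\bar g(y)|\bar G(y)^{-1/2}\le\mathbb E[|g|\bar G(Y)^{-1/2}\mid Y>y]$. Hardy's inequality in the uniform variable $S(Y)$ bounds the second moment of this conditional mean by $4L$.

By Cauchy–Schwarz, $(S\bar g)^2(y)\le L\,P(C\ge Y>y)\le L\,P(W>y)$. A new copy of $W$ exceeds $W^*$ with probability at most $1/(n+1)$. So the boundary term, restricted to $\mathcal E$, has second moment at most $L/(n\lambda^2)$. Since $(\sqrt{18}+1)^2<28$, Chebyshev's inequality completes the proof. ∎

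**Lemma 2.2.** For each $\eta>0$ there are kernels in $\mathcal V$ satisfying (1.2) such that, for every $g\in C^k(\mathbb R)$ with bounded $k$th derivative,
$$\Big|\int K_0\,g-g(0)\Big|\le(F_k+\eta)\|g^{(k)}\|_\infty.\tag{2.2}$$

*Proof.* We use the Bohr–Favard inequality [12]: if a bounded real function $g$ has a bounded $k$th derivative and spectrum disjoint from $(-1,1)$, then $\|g\|_\infty\le F_k\|g^{(k)}\|_\infty$.

Choose $K_*\in\mathcal V$ with transform equal to $1$ near $0$. Let $\Delta$ be the $k$-fold primitive, vanishing at $-\infty$, of the Dirac mass at $0$ minus $K_*$. It decays rapidly at both ends because $K_*$ reproduces polynomials.

By Hahn–Banach, the $L^1$ distance from $\Delta$ to $\mathcal V$ equals $(\Delta*\xi)(0)$ for some $\xi$ with $\|\xi\|_\infty\le1$ and $V*\xi=0$ for all $V\in\mathcal V$. The bounded function $\Delta*\xi$ has $k$th derivative $\xi$ and no spectrum in $(-1,1)$. The distance is therefore at most $F_k$.

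Take $V\in\mathcal V$ with $\|\Delta+V\|_1\le F_k+\eta$, and put $K_0=K_*-V^{(k)}$. Then $g-K_0*g=(\Delta+V)*g^{(k)}$. This gives (2.2), and hence (1.2) for $i=0$. For $i\ge1$ take $K_i=(-1)^iK_*^{(i)}/i!$. ∎

**Lemma 2.3.** Use the kernels of Lemma 2.2 and a bandwidth $h\asymp1/\omega_n$. Suppose that, for some $\epsilon>0$, each $\psi=\psi[K]$ in (1.3) satisfies
$$\sup_u|\mathbb E\psi(u+E)-K_{h,x}(u)|=o(h^k),\qquad \mathbb E\frac{(1+Z^2)\psi(Y)^2}{\bar G(Y)}=O(n^{1-\epsilon}),\tag{2.3}$$
uniformly in $x\in J$ and over a subclass of $\mathcal F$. Then, uniformly over that subclass,
$$\mathbb E\sup_J|\hat m-m|^2\le\big(B(F_k+\eta)+o(1)\big)^2h^{2k}.$$

*Proof.* Put $\Sigma_{ij}=\mathbb E(v^jK_i)_{h,x}(X)$ and $\Theta_i=\mathbb E[Z(K_i)_{h,x}(X)]$. Apply Lemma 2.1 to each entry at each grid point, with $\lambda=n^{-\epsilon/3}$ and $t=h^{k+1}$. By (2.3), outside an event of probability $O(n^{-\epsilon/4})$, both $\hat\Sigma-\Sigma$ and $\hat\Theta-\Theta$ are $o(h^k)$ on the grid.

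By (A1), (1.2) and the rapid decay of the kernels, $\Sigma=f_X(x)\,\mathrm{Id}+o(1)$. By (A2) and interpolation, all derivatives of $m$ up to order $k$ are uniformly bounded on $I$. Let $P$ be the Taylor polynomial of $m$ at $x$ of degree $k-1$, and let $\vartheta_j=h^jm^{(j)}(x)/j!$ for $j<k$. Then
$$(\Theta-\Sigma\vartheta)_i=\mathbb E\big[(K_i)_{h,x}(X)\,(m-P)(X)\big].$$

The contribution of $X\notin I$ is $O(h^N)$ for every $N$, because $\mathbb E|m(X)|\le M$. Extend $m|_I$ to $\tilde m\in C^k(\mathbb R)$ with $|\tilde m^{(k)}|\le B$. Since $|(\tilde m-P)(x+hv)|\le B|hv|^k/k!$, (A1) gives
$$(\Theta-\Sigma\vartheta)_i=f_X(x)\int K_i(v)(\tilde m-P)(x+hv)\,dv+o(h^k).$$
Each integral is $O(h^k)$. For $i=0$ its modulus is at most $B(F_k+\eta)h^k$, by (2.2).

Thus the first coordinate of $\hat\Sigma^{-1}\hat\Theta-\vartheta$ has modulus at most $(B(F_k+\eta)+o(1))h^k$. Truncation does not increase the error, and the grid adds $O(h^{k+1})$. On the exceptional event the error is at most $2M$. ∎

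For lower bounds we use the Euler spline
$$\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(k+1)}\cos((2j+1)v)}{(2j+1)^{k+1}}.$$
Its value at $0$ is $F_k$, and its $k$th derivative is a square wave of height $1$. Taking a Fejér mean and shrinking it slightly gives a cosine polynomial $T$ without constant term, with $\|T^{(k)}\|_\infty<1$ and $T(0)$ as close to $F_k$ as we wish.

Choose $V\in\mathcal V$ with $V(0)=1=\max|V|$. For $\nu\asymp\omega_n$ put
$$\mu_0(u)=c_0B\nu^{-k}V(u-x)\,T(\nu(u-x)).\tag{2.4}$$
Then $\varphi_{\mu_0}(t)=e^{itx}a_0(t)$, where $a_0$ is supported in $\nu-1\le|t|\le O(\nu)$ and each derivative of $a_0$ is bounded uniformly in $n$.

**Lemma 2.4.** Let $\tau=\infty$, or let $\tau=\tau_n\ge0$ be bounded by a power of $\log n$ and satisfy $nP(C>\tau)\to0$ under $G_n$. Suppose that $\mu$ is real, $\mu-\mu_0$ is negligible, $\int\mu=0$, and $g=\mu*f_E$ satisfies
$$\int_{-\infty}^\tau(1+y^2)g(y)^2\,dy=O(n^{-1-\epsilon})\tag{2.5}$$
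for some $\epsilon>0$. Then $\liminf\nu^{2k}R_n(G_n)\ge(BT(0))^2$.

*Proof.* Fix a smooth density $f_0$ with $f_0=c_0$ on $I$ and $f_0(u)\gtrsim(1+u^2)^{-1}$. Put $m_1=\mu/f_0$. Then $\|m_1\|_\infty\to0$, and on $I$,
$$m_1^{(k)}(u)=BV(u-x)T^{(k)}(\nu(u-x))+o(1).$$
Consider two models with $X\sim f_0$ and $Z\in\{-M,M\}$, whose regression functions are $m_1$ and $-m_1$. Both belong to $\mathcal F$ for large $n$.

They share the density $f_Y\gtrsim(1+y^2)^{-1}$. The pair $(Y,Z)$ has density $\frac12(f_Y(y)\pm zg(y)/M^2)$ in the two models. Since $\int g=0$, the squared Hellinger distance between the two laws of $(Y\wedge\tau,Z)$ is at most a constant times
$$\int_{-\infty}^\tau\frac{g^2}{f_Y}+\frac1{S(\tau)}\Big(\int_{-\infty}^\tau g\Big)^2.$$
The second term is absent if $\tau=\infty$; otherwise $S(\tau)\gtrsim(1+\tau)^{-1}$. By (2.5) and Cauchy–Schwarz, the sum is $o(1/n)$.

When $C\le\tau$, the observation is almost surely a function of $(Y\wedge\tau,Z,C)$. The total variation distance between the two sample laws therefore tends to $0$.

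For every real $e$, the average of $(e-m_1(x))^2$ and $(e+m_1(x))^2$ is at least $m_1(x)^2$. Integrating against the minimum of the two sample laws gives $R_n\ge(1-o(1))m_1(x)^2$. Finally, $m_1(x)\sim BT(0)\nu^{-k}$. ∎

**Proof of Theorem 2.1.** (i) Take $1/h=c\,\omega_n$ with $c<1$, and use the classical kernel $\varphi_\psi(t)=\varphi_{K_{h,x}}(t)/\varphi_E(-t)$. Then $\mathbb E\psi(u+E)=K_{h,x}(u)$ and $\|\psi\|_\infty^2\le n^{c^\beta+o(1)}$. Assumption C gives (2.3). Apply Lemma 2.3 with $c$ near $1$ and $\eta$ near $0$.

(ii) Take $\nu=c\,\omega_n$ with $c>1$, $\mu=\mu_0$ and $\tau=\infty$. Plancherel's identity, applied to $\varphi_E\varphi_{\mu_0}$ and its derivative, bounds the integral in (2.5) by $n^{-c^\beta+o(1)}$. Apply Lemma 2.4, and let $c\downarrow1$ and $T(0)\to F_k$. ∎

### 2.2 Case 2: Arbitrary Censoring

In this section $E$ is regular super smooth. Put
$$\beta'=\frac\beta{\beta-1},\qquad \rho_n=\frac\beta\gamma\,\omega_n^{\beta-1},$$
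and define
$$D(s)=\kappa s^{\beta-1}+\frac2\pi\,\mathrm{p.v.}\!\int_0^1\frac{r^\beta}{r^2-s^2}\,dr,\qquad 0\le s<1.\tag{2.6}$$
We have $D(0)=2/(\pi(\beta-1))>0$. For $A\ge0$ and $0<s<1$, a change of variable gives
$$s^{1-\beta}(D(s)+A)=\kappa+As^{1-\beta}+\frac2\pi\,\mathrm{p.v.}\!\int_0^{1/s}\frac{r^\beta}{r^2-1}\,dr.$$
The right side has negative derivative in $s$ and runs from $+\infty$ to $-\infty$. Hence $D+A$ has exactly one zero $s(A)\in(0,1)$, and is positive before it and negative after it. The implicit function theorem gives $s'(A)>0$, and $s(A)\to1$ as $A\to\infty$. Write $s_0=s(0)$.

**Theorem 2.2 (Exact cost of censoring).** Let $E$ be regular super smooth and let $G$ be any law on $[0,\infty]$. Let $\lambda_-$ and $\lambda_+$ be the lower and upper limits of $-y^{-\beta'}\log\bar G(y)$ as $y\to\infty$, with $-\log0=\infty$.

(a) Always,
$$1\le\liminf\frac{R_n(G)}{r_n}\le\limsup\frac{R_n(G)}{r_n}\le s_0^{-2k}.$$
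For each $\epsilon>0$, one estimator (1.3) attains the upper bound within a factor $1+\epsilon$ for all $G$ simultaneously.

(b) $R_n(G)\sim s_0^{-2k}r_n$ if and only if $\lambda_-=\infty$. In particular, this holds whenever $C$ is bounded.

(c) $R_n(G)\sim r_n$ if and only if $\lambda_+=0$.

(d) If $0<\lambda_-\le\lambda_+<\infty$, the first and last inequalities in (a) are strict.

We deduce this from a result in which the follow-up may grow with $n$.

**Theorem 2.3 (Growing follow-up).** Let $E$ be regular super smooth, let $A\ge0$ and $\tau=A\rho_n$, and let $G_n$ be laws on $[0,\infty]$.

(i) If $0\le\alpha<1$ and $\bar G_n(\tau)\ge n^{-\alpha-o(1)}$, then
$$\limsup R_n(G_n)/r_n\le\big((1-\alpha)^{1/\beta}s(A)\big)^{-2k}.$$
The bound is attained within any factor $1+\epsilon$ by an estimator (1.3) that uses $G_n$ only through $A$ and $\alpha$.

(ii) If $nP(C>\tau)\to0$, then $\liminf R_n(G_n)/r_n\ge s(A)^{-2k}$.

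Both statements also hold along subsequences. In particular, if $C\le\tau$ and $P(C=\tau)=n^{-o(1)}$, then $R_n(G_n)\sim s(A)^{-2k}r_n$.

Two more lemmas are needed. Note that $\operatorname{Re}\Psi$ is even and non-negative, and that its derivative tends to $+\infty$ as $t\to+\infty$. For large $b$, let $w(t)=\operatorname{Re}\Psi(\min(|t|,b))$, and define the outer function
$$H(z)=\exp\Big\{w(b)+\frac1{\pi i}\int_{-b}^b\frac{w(r)-w(b)}{r-z}\,dr\Big\},\qquad\operatorname{Im}z>0.\tag{2.7}$$

**Lemma 2.5.** For large $b$, the function $H$ and its boundary values have the following properties.

(i) $1\le|H|\le e^{w(b)}$ in the upper half-plane. On $\mathbb R$, $|H|=e^w$ and $H(-t)=\overline{H(t)}$. Also $\|H\varphi_E\|_2^2=O(b)$ and $\|H'/H\|_2=O(b^\beta)$.

(ii) Multiplying a Fourier transform by $H$ or by $1/H$ preserves the class of $L^2$ functions vanishing on a given half-line $(-\infty,\tau)$.

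(iii) On $(-b,b)$, $H\varphi_E=e^{-i\Phi}$ with $\Phi$ real, odd and smooth. For each $s_1<1$, uniformly in $|s|\le s_1$ as $b\to\infty$,
$$\frac\gamma\beta\,b^{1-\beta}\Phi'(bs)\to D(|s|),\qquad \Phi^{(j)}(bs)=O(b^{\beta-1}\log b)\quad(j\ge2).\tag{2.8}$$

*Proof.* The function $\log|H|$ is the Poisson integral of $w$. On $\mathbb R$ we have $H=e^{w+i\theta}$, where
$$\theta(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{w(r)-w(b)}{t-r}\,dr.$$
Since $w-w(b)$ is even, Lipschitz and compactly supported, $\theta$ is odd and continuous. Its derivative is the Hilbert transform of $w'$, so $\|\theta'\|_2=\|w'\|_2=O(b^\beta)$. Moreover, $|H\varphi_E|$ equals $1$ on $[-b,b]$ and is at most $e^{-(|t|-b)}$ outside. This proves (i).

By the Paley–Wiener theorem, the transforms of $L^2$ functions vanishing on $(-\infty,0)$ form the Hardy space of the upper half-plane. That space is preserved by bounded analytic multipliers. Translation gives (ii).

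For (iii), take $\Phi=\operatorname{Im}\Psi-\theta$, so that
$$\Phi'(t)=\operatorname{Im}\Psi'(t)+\frac1\pi\,\mathrm{p.v.}\!\int_{-b}^b\frac{\operatorname{Re}\Psi'(r)}{r-t}\,dr.\tag{2.9}$$
The functions $e_b(r)=(\gamma/\beta)b^{1-\beta}\Psi'(br)$ converge uniformly on $[-1,1]$ to $|r|^{\beta-1}(\operatorname{sgn}r+i\kappa)$. Since $|e_b'(r)|\lesssim(b^{-1}+|r|)^{\beta-2}$, they are uniformly Hölder of order $\min(\beta-1,1)$. We may therefore pass to the limit, uniformly in $|s|\le s_1$, in
$$\mathrm{p.v.}\!\int_{-1}^1\frac{e_b(r)}{r-s}\,dr=\int_{-1}^1\frac{e_b(r)-e_b(s)}{r-s}\,dr+e_b(s)\log\frac{1-s}{1+s}.$$
Combining $r$ with $-r$ in the real part of the limit gives the first claim in (2.8). It also shows that $D$ is continuous.

Differentiating the integral in (2.9) gives the same integral with a higher derivative of $\operatorname{Re}\Psi$. It also gives boundary terms of the form $\operatorname{Re}\Psi^{(i)}(\pm b)(b\mp t)^{-l}$, with $i,l\ge1$. Each derivative of $\Psi$ is $O(b^{\beta-1})$ on $[-b,b]$. Splitting the integral at $|r-t|=1$ proves the second claim. ∎

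**Lemma 2.6.** Fix $s_1<1$ and $c_1>0$. Let $a$ be smooth and supported in $[-s_1b,s_1b]$, with each derivative bounded uniformly in $b$. For real $d$ put
$$\mathcal I(v)=\int a(t)e^{i(\Phi(t)+td-tv)}\,dt.$$
If $\Phi'+d\ge c_1b^{\beta-1}$ on the support of $a$, then for all $j$ and $N$,
$$|\mathcal I^{(j)}(v)|\lesssim(b+|v|)^{-N}\qquad(v\le1).$$
If instead $\Phi'+d\le-c_1b^{\beta-1}$ there, the same bound holds for $v\ge-1$.

*Proof.* In either case the first derivative of the phase has modulus $\gtrsim b^{\beta-1}+|v|$. Its higher derivatives are $O(b^{\beta-1}\log b)$ by (2.8). Integrating by parts $l$ times gives
$$|\mathcal I^{(j)}(v)|\lesssim b^{j+1}(\log b)^l\,(b^{\beta-1}+|v|)^{-l}.$$
Since $\beta>1$, it suffices to take $l$ large. ∎

**Proof of Theorem 2.3.** Put $d=\tau-x$. If $b=c\,\omega_n$, then
$$\frac\gamma\beta\,b^{1-\beta}d\to Ac^{1-\beta}.\tag{2.10}$$

*Part (i).* Fix $0<c<(1-\alpha)^{1/\beta}$ and $0<s<s(A)$. Take $b=c\,\omega_n$ and $1/h=sb$. For $K\in\mathcal V$, let $p(v)=K_{h,x}(\tau-v)$, so that $\varphi_p(t)=e^{itd}\varphi_K(-ht)$. Define real functions $q$, $\ell$ and $\psi$ by
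$$\varphi_q=e^{i\Phi}\varphi_p,\qquad \varphi_\ell=H\varphi_{q_+},\qquad \psi(y)=\ell(\tau-y),\tag{2.11}$$
where $q_+=q1_{[0,\infty)}$. By Lemma 2.5(ii), $\psi$ vanishes for $y>\tau$. This is our one-sided deconvolving kernel.

The limit in (2.10) is at least $A$, and $D+A$ has a positive minimum on $[0,s]$. Hence $\Phi'+d\gtrsim b^{\beta-1}$ on the support of $\varphi_p$. Lemma 2.6 gives $\|q-q_+\|_2=O(b^{-N})$ for every $N$.

Now $\mathbb E\psi(u+E)=(\ell*f_E)(\tau-u)$, and $H\varphi_E\varphi_q=\varphi_p$. Therefore
$$\varphi_\ell\varphi_E-\varphi_p=-H\varphi_E\,\varphi_{q-q_+}.$$
Fourier inversion and Cauchy–Schwarz yield
$$\sup_u|\mathbb E\psi(u+E)-K_{h,x}(u)|\lesssim\|H\varphi_E\|_2\,\|q-q_+\|_2=o(h^k).$$

Next, $\|\psi\|_2^2\le e^{2w(b)}\|p\|_2^2=n^{c^\beta+o(1)}$. Conditioning on $(X,Z)$ gives
$$\mathbb E\frac{(1+Z^2)\psi(Y)^2}{\bar G_n(Y)}\le\frac{(1+M^2)\|f_E\|_\infty\|\psi\|_2^2}{\bar G_n(\tau)}\le n^{c^\beta+\alpha+o(1)}.$$
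As $c^\beta+\alpha<1$, both conditions in (2.3) hold. Lemma 2.3 bounds the limiting risk ratio by $(1+\eta/F_k)^2(sc)^{-2k}$. Let $\eta\downarrow0$, $s\uparrow s(A)$ and $c\uparrow(1-\alpha)^{1/\beta}$.

*Part (ii).* Fix $c>1$ and $s(A)<s<1$. Take $b=c\,\omega_n$, and use (2.4) with $\nu=sb$. We shall add a negligible correction to $\mu_0$ so that (2.5) holds.

Choose an even real $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-c^{-1/2},c^{-1/2}]$. Put $\chi_b(t)=\chi(t/b)$, and define the real Schwartz function $q$ by
$$\varphi_q=e^{-i\Phi}\chi_b\,\varphi_{\mu_0}.$$
On the support of $\varphi_q$, the ratio $|t|/b$ stays in a fixed compact subset of $(s(A),1)$ for large $n$. The limit in (2.10) is now at most $A$. Hence $\Phi'+d\le-c_1b^{\beta-1}$ there, for some $c_1>0$.

The value $2\pi q(\tau+v)$ is the complex conjugate of $\mathcal I(-v)$, with amplitude $a=\chi_b\bar a_0$. By Lemma 2.6,
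$$|q^{(j)}(\tau+v)|\lesssim(b+|v|)^{-N}\qquad(v\le1).\tag{2.12}$$

Let $\zeta$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
$$q_-(y)=q(y)\zeta(y-\tau)+\zeta'(y-\tau)\int q(v)\zeta(v-\tau)\,dv.$$
Then $\int q_-=0$, and $q-q_-$ vanishes on $(-\infty,\tau]$. By (2.12) and $\tau=O(b^{\beta-1})$, $q_-$ is negligible. Define the real function $\mu$ by
$$\varphi_\mu=\varphi_{\mu_0}-e^{i\Phi}\chi_b\,\varphi_{q_-}.$$
Each derivative of $e^{i\Phi}\chi_b$ is bounded by a power of $b$, so $\mu-\mu_0$ is negligible. Also $\int\mu=\varphi_\mu(0)=0$.

Since $\varphi_E=e^{-i\Phi}/H$ on the support of $\chi_b$, the function $g=\mu*f_E$ has transform
$$\varphi_g=\frac{\varphi_{q-q_-}}H+\Xi,\qquad \Xi=(1-\chi_b)\Big(\varphi_E\varphi_{\mu_0}+\frac{\varphi_{q_-}}H\Big).$$
By Lemma 2.5(ii), the first term contributes nothing to $g$ on $(-\infty,\tau)$. On the support of $1-\chi_b$ we have $|t|\ge\sqrt c\,\omega_n$, and therefore
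$$\max\big(|\varphi_E(t)|,\,|H(t)|^{-1}\big)\le n^{-c^{\beta/2}/2+o(1)}.$$
Differentiating $\Xi$ costs only powers of $b$ in $L^2$. This follows from $\varphi_E'=-\Psi'\varphi_E$, the support of $\varphi_{\mu_0}$, and the bound on $\|H'/H\|_2$. Plancherel's identity gives
$$\int_{-\infty}^\tau(1+y^2)g(y)^2\,dy\le\frac{\|\Xi\|_2^2+\|\Xi'\|_2^2}{2\pi}\le n^{-c^{\beta/2}+o(1)}.$$
Thus (2.5) holds, and Lemma 2.4 yields
$$\liminf R_n(G_n)/r_n\ge(T(0)/F_k)^2(sc)^{-2k}.$$
Let $T(0)\to F_k$, $s\downarrow s(A)$ and $c\downarrow1$. Both parts of the argument apply unchanged along a subsequence. ∎

**Proof of Theorem 2.2.** Since $\bar G(0)=1$, part (a) follows from Theorem 2.1(ii) and from Theorem 2.3(i) with $A=\alpha=0$.

We have $\rho_n^{\beta'}=c_*\log n$ for a constant $c_*>0$, and $\rho_{n+1}/\rho_n\to1$. By monotonicity of $\bar G$, for each $A>0$ the sequence
$$\alpha_n=-\frac{\log\bar G(A\rho_n)}{\log n}$$
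has lower limit $c_*A^{\beta'}\lambda_-$ and upper limit $c_*A^{\beta'}\lambda_+$.

(b) If $\lambda_-=\infty$, then $n\bar G(A\rho_n)\to0$ for every $A>0$. Apply Theorem 2.3(ii) and let $A\downarrow0$.

If $\lambda_-<\infty$, apply Theorem 2.3(i) along a subsequence, with $A$ small and $\alpha=c_*A^{\beta'}\lambda_-$. Because $\beta'>1$,
$$(1-\alpha)^{1/\beta}s(A)=s_0+s'(0)A+o(A)>s_0.$$
Hence $\liminf R_n(G)/r_n<s_0^{-2k}$.

(c) If $\lambda_+=0$, Theorem 2.3(i) applies with $\alpha=0$ for every $A$. Let $A\to\infty$.

If $\lambda_+>0$, choose $A$ with $c_*A^{\beta'}\lambda_+>2$. Then $n\bar G(A\rho_n)\to0$ along a subsequence. Theorem 2.3(ii) gives $\limsup R_n(G)/r_n\ge s(A)^{-2k}>1$.

(d) Interchange $\lambda_-$ and $\lambda_+$ in the two converse arguments. They then apply along the whole sequence. ∎

## CHAPTER 3. EXAMPLES

This chapter evaluates the formulas of Chapter 2. No simulation is involved.

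**Example 1 (Normal error).** For $E\sim N(0,\sigma^2)$ we have $\beta=\beta'=2$, $\gamma=2/\sigma^2$ and $\kappa=0$. Thus
$$r_n=(F_kB)^2\Big(\frac{\sigma^2}{\log n}\Big)^k,\qquad \rho_n=\sigma\sqrt{\log n},\qquad D(s)=\frac2\pi(1-s\operatorname{artanh}s).$$
The zero of $D$ is $s_0\approx0.83356$. With any bounded censoring time,
$$R_n(G)\sim(F_kB)^2\Big(\frac{\sigma^2}{s_0^2\log n}\Big)^k.$$
To first order, $n$ such observations have the same minimax risk as $n^{s_0^2}\approx n^{0.695}$ uncensored ones.

Weibull censoring with shape below $2$ costs nothing asymptotically. A shape above $2$ costs the full factor, and shape $2$ lies strictly between. Table 1 gives the risk ratio when follow-up ends at $A\sigma\sqrt{\log n}$, as in the last statement of Theorem 2.3.

| $A$ | $s(A)$ | Ratio for $k=1$ | Ratio for $k=2$ |
|---|---|---|---|
| 0 | 0.834 | 1.439 | 2.071 |
| 0.207 | 0.900 | 1.235 | 1.524 |
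| 0.471 | 0.950 | 1.108 | 1.228 |
| 1.031 | 0.990 | 1.020 | 1.041 |

Table 1: Limit of $R_n/r_n$ for normal errors.

The same constants hold if an independent gamma or double exponential variable is added to the normal error. This changes $\Psi$ only by a logarithmic term.

**Example 2 (Tempered stable error).** The exponent $\Psi(t)=(1+t^2)^{3/4}-1$ is regular, with $\beta=3/2$ and $\kappa=0$. Integrating (2.6) gives $s_0=z^{-2}$, where $z>1$ solves $2z=\operatorname{arcoth}z+\arctan z$. Thus $s_0\approx0.787$, and the critical Weibull shape is $\beta'=3$.

## CHAPTER 4. CONCLUSION AND FUTURE STUDIES

For regular super smooth errors, the rate stated in [1] holds for the ordinary mean square error under every independent censoring law on $[0,\infty]$, without knowledge of that law. Heavy censoring lowers the highest recoverable frequency from $\omega_n$ to $s_0\omega_n$. Theorem 2.2 characterizes the censoring laws that cause the full loss and those that cause none.

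These are first-order results, and convergence may be slow. For a fixed end of follow-up $\tau$, its position enters through $(\tau-x)/\rho_n$, which vanishes only logarithmically.

Several questions remain. In the borderline case of Theorem 2.2(d), we prove strict bounds but do not find a limit. Heavy censoring is not treated for non-regular errors, such as the Cauchy law, or for ordinary smooth errors. Finally, the lower bound uses a covariate density with heavy tails, so restrictions on those tails may lead to smaller risks.

## REFERENCES

[1] E. Ozkan. *Deconvolving Kernel Regression Function Estimation Based on Right Censored Data.* PhD thesis, University of Texas at Arlington, 2021.

[2] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19 (1991), 1257–1272.

[3] J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Ann. Statist.* 21 (1993), 1900–1925.

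[4] A. Delaigle, J. Fan and R. J. Carroll. A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.* 104 (2009), 348–359.

[5] S. Efromovich. Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.* 92 (1997), 526–535.

[6] C. Butucea and A. B. Tsybakov. Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

[7] T. K. Chakrabarty. Deconvolving kernel density estimation of right censored duration data with recall errors. *Amer. J. Appl. Math. Statist.* 2 (2014), 416–422.

[8] F. Comte, G. Mabon and A. Samson. Spline regression for hazard rate estimation when data are censored and measured with error. *Statist. Neerlandica* 71 (2017), 115–140.

[9] Y. Xiong, L.-P. Chen and L. Fan. De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320.

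[10] W. M. Tai and B. Aragam. Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

[11] D. Batenkov, L. Demanet and H. N. Mhaskar. Stable soft extrapolation of entire functions. arXiv:1806.09749.

[12] L. Hörmander. A new proof and a generalization of an inequality of Bohr. *Math. Scand.* 2 (1954), 33–45.

[13] R. D. Gill. *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124, Amsterdam, 1980.

[14] M. G. Akritas. The central limit theorem under censoring. *Bernoulli* 6 (2000), 1109–1120.

[15] J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.

[16] N. Wiener. *Extrapolation, Interpolation, and Smoothing of Stationary Time Series.* MIT Press, 1949.
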